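\documentclass[preprint,10pt,3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Arf}{Arf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\begin{frontmatter}

\title{Can a narrow network that fits a function also fit its equivalence classes?\\ Exotic $\R^4$, slice knots and the Arf invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

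\begin{abstract}
A Deep Neural Network induces a singular Riemannian metric on its input manifold, and the null curves of this metric sweep out the equivalence classes of the network. We ask whether networks whose layers are submersions can reproduce this geometry when the target is itself a fiber bundle $f:\R^d\to\R^k$. We prove that the values and the pseudodistance of $f$ can always be approximated. For fibers of finite topological type, so can the singular metric, unless the equivalence classes have dimension four. The minimal width for approximating the metrics of these bundles is $d$ if $d-k\neq4$, and $d+1$ if $d-k=4$. We then associate with every knot a scalar bundle on one fixed open subset of $\R^5$. Networks of width five approximate its values if and only if the knot has Arf invariant zero, and they approximate its singular metric if and only if the knot is smoothly slice. The same holds for suitable polynomials on compact regions. In particular, there is a network of width six, without critical points on such a region, that can be compressed to width five in value but not in geometry.
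\end{abstract}

\begin{highlights}
\item We compare approximating a target with approximating its equivalence classes
\item Networks of width $d$ approximate the values of every fiber bundle $\R^d\to\R^k$
\item For bundles of finite type, the metrics need one more neuron exactly when $d-k=4$
\item For bundles built from knots, values detect the Arf invariant and metrics detect sliceness
\end{highlights}

\begin{keyword}
Deep Learning\sep Degenerate metrics\sep Minimal width\sep Exotic smooth structures\sep Slice knots
\end{keyword}

\end{frontmatter}

\section{Introduction}

A trained neural network is often used for more than its values. One may want to know which perturbations of an input it ignores, or to move through the inputs that it does not distinguish. Building on \cite{HR17,Shen18}, Benfenati and Marta \cite{BM1} study these questions by regarding a network $\N$ as a sequence
\begin{equation}\label{eq:sequence}
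\begin{tikzcd}
M_0 \arrow[r,"\Lambda_1"] & M_1 \arrow[r,"\Lambda_2"] & \cdots \arrow[r,"\Lambda_n"] & M_n
\end{tikzcd}
\end{equation}
and pulling a Riemannian metric back from $M_n$ to $M_0$. The pullback is degenerate. It defines a pseudodistance, a vertical bundle of null vectors, and equivalence classes of inputs joined by null curves. Their analysis concentrates on layers that are submersions, and describes the classes as the fibers of a bundle. In \cite[Section 5.2]{BM1} and \cite{BM2} they use the classes of a trained network to reconstruct the level sets of a regression target.

This application suggests the following question. \emph{Suppose that the target $f$ is itself a fiber bundle, and that networks made of submersions approximate its values. Can such networks also approximate its singular metric, or at least its null directions?} A particular good fit may of course have poor derivatives. We ask whether some other choice of depth and weights always repairs them.

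We give two answers. The first concerns bundles $f:\R^d\to\R^k$ (Theorem~\ref{thm:bundles}). Their values and pseudodistances can always be approximated. If the fiber has finite topological type, the metric can be approximated too, provided that $d-k\ne4$. For $d-k=4$ there are bundles, topologically equivalent to linear projections, whose null directions cannot be approximated at any depth.

The second answer determines both obstructions exactly for a family of scalar targets (Theorem~\ref{thm:knots}). Each knot $K\subset S^3$ gives a bundle $f_K:\R^5\setminus\R^2\to\R$, and for networks of width five
\begin{align*}
\text{the values of $f_K$ can be approximated}&\iff \Arf(K)=0,\\
\text{the singular metric of $f_K$ can be approximated}&\iff K\text{ is smoothly slice.}
\end{align*}
Polynomials and networks of width six show the same behaviour on compact regions (Corollary~\ref{cor:teacher}). All these results hold for the sigmoid, tanh and softplus activations.

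The closest earlier work concerns the minimal width for universal approximation. Width $d$ does not suffice for all continuous functions of $d$ variables, because it does not allow bounded components of level sets \cite{HS17,Joh19}; see \cite{NMH18,RL26} for further topological restrictions. Hwang \cite{Hw23} reduced the minimal width problem to approximation by projections of embeddings, and we adopt this point of view. In \cite{Hw25} he obtained lower bounds for approximation with derivatives from the stability of submersions under $C^1$ perturbations, noting that the argument does not directly extend to the uniform norm. Chu and Weinkove \cite{CW26} relate the uniform problem to immersions of projective spaces. These works seek a width that suffices for all targets. We compare the two kinds of approximation for the same target, and show that the $C^1$ obstruction can vanish entirely in the uniform norm, or leave behind a single invariant in $\Z/2$. To our knowledge, neither the exceptional dimension four nor the two characterizations by knot invariants have appeared before.

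Our statements about metrics follow from an embedding criterion, close in spirit to \cite{Hw25}, together with known theorems of topology. The main constructions are those for the values. They embed the product of a fiber and a line in Euclidean space, almost preserving the levels, even when the fiber itself admits no embedding in a level.

Section~\ref{sec:prelim} fixes the terminology and states the results that we quote. Section~\ref{sec:framework} describes the networks. Section~\ref{sec:general} proves one criterion for the geometry and one for the values, and Section~\ref{sec:applications} derives the main theorems from them. \ref{app} proves an auxiliary result on the approximation of diffeomorphisms.

\paragraph{Notations} Manifolds, maps and embeddings are smooth unless stated otherwise, and corners are rounded when needed. We write $d=m+k$ with $m,k\ge1$, and $p:\R^m\times\R^k\to\R^k$ is the projection. The closed unit ball of $\R^k$ is $D^k$, and $J_u$ is the Jacobian of $u$. The notation $U\Subset F$ means that $U$ is open in $F$ with compact closure. Convergence is uniform on compact sets, and $C^\infty$ convergence means convergence of all derivatives in this sense. Homology and cohomology have integer coefficients.

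\section{Preliminaries}\label{sec:prelim}

\subsection{Singular metrics and bundles}

Let $M\subseteq\R^d$ be open and connected, and let $u:M\to\R^k$ be a map. Following \cite{BM1}, its \emph{singular metric} is the pullback $g_u=J_u^TJ_u$ of the Euclidean metric. Its \emph{pseudodistance} $\delta_u(x,y)$ is the infimum of the lengths of $u\circ\gamma$ over piecewise $C^1$ curves $\gamma$ from $x$ to $y$. If $u$ is a submersion, its \emph{vertical bundle} is the field of $m$-planes $\V_u=\Ker g_u=\Ker J_u$. By its \emph{equivalence classes} we mean the leaves of $\V_u$, that is, the connected components of its level sets.

\begin{definition}
A map $f:M\to\R^k$ is a \emph{bundle with fiber $F$} if there is a diffeomorphism $M\cong F\times\R^k$ under which $f$ is the second projection. It has \emph{finite type} if $F$ is homeomorphic to the interior of a compact topological manifold with boundary.
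\end{definition}

Since $\R^k$ is contractible, every smooth locally trivial bundle over it has this form. We always fix such a diffeomorphism and identify $M$ with $F\times\R^k$. The fiber is connected and homotopy equivalent to $M$. The equivalence classes are the sets $F\times\{t\}$, and
\begin{equation}\label{eq:pseudo}
\delta_f(x,y)=|f(x)-f(y)|.
\end{equation}

\begin{definition}
An $m$-manifold $F$ is \emph{planar} if every $U\Subset F$ embeds in $\R^m$.
\end{definition}

\subsection{Results from differential topology}

We use general position, isotopy extension, uniqueness of tubular neighbourhoods and handle cancellation in their standard forms \cite{Hir76,Mil65}. We also need the following theorems.

\begin{enumerate}[label=(T\arabic*),series=facts]
\item\label{T:disc} (Disc theorem \cite[Chapter 8]{Hir76}.) Two orientation-preserving embeddings of $D^d$ in the interior of a connected oriented $d$-manifold differ by a compactly supported ambient isotopy. In particular, the region between two nested smooth $d$-balls is diffeomorphic to $S^{d-1}\times[0,1]$.
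\item\label{T:stallings} (Stallings \cite{Sta62}.) If $F$ is a contractible $m$-manifold without boundary and $m\geq4$, then $F\times\R$ is diffeomorphic to $\R^{m+1}$.
\item\label{T:haefliger} (Haefliger \cite{Hae61}.) Homotopic embeddings of $S^2$ in a simply connected $5$-manifold without boundary differ by a compactly supported ambient isotopy.
\item\label{T:three} (McMillan \cite{McM61}, with the Poincar\'e conjecture proved by Perelman \cite{MT07}.) Every compact subset of a contractible $3$-manifold without boundary lies in a handlebody in that manifold.
\item\label{T:high} (Newman \cite{New66}; Kirby and Siebenmann \cite[Essay IV]{KS77}.) Let $m\ge5$. A closed topological manifold homotopy equivalent to $S^m$ is homeomorphic to $S^m$. Homeomorphic contractible smooth $m$-manifolds without boundary are diffeomorphic.
\item\label{T:exotic} (A consequence of the work of Freedman and Donaldson, see \cite[Section 9.4]{GS99}.) There is a smooth manifold $\mathcal R$ that is homeomorphic to $\R^4$ and is not planar.
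\item\label{T:wall} (Rokhlin; Wall \cite{Wal64,Kir89}.) A closed simply connected spin $4$-manifold becomes diffeomorphic to $\#^\nu(S^2\times S^2)$, for some $\nu$, after connected sum with copies of $S^2\times S^2$ and of the suitably oriented K3 surface.
\end{enumerate}

\subsection{Knots}

A knot $K\subset S^3$ is \emph{smoothly slice} if it bounds a smooth properly embedded disc in $D^4$. Its \emph{Arf invariant} $\Arf(K)\in\Z/2$ is the Arf invariant of its mod $2$ Seifert quadratic form. It is additive under connected sum and vanishes on slice knots.

The \emph{trace} $X_K$ is obtained by attaching a $2$-handle to $D^4$ along $K$ with framing zero. It is a compact spin $4$-manifold homotopy equivalent to $S^2$. The group $H_1(\partial X_K)\cong\Z$ is generated by a meridian of $K$. Let $\omega$ be a generator of $H^1(\partial X_K)$, which we also regard as a map to $S^1$.

\begin{enumerate}[resume*=facts]
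\item\label{T:trace} (Trace embedding lemma, see \cite{Pic20}.) The knot $K$ is smoothly slice if and only if $X_K$ embeds in $\R^4$.
\item\label{T:arf} (See \cite{Kir89} and \cite[Section 8]{COT03}.) For either spin structure on $\partial X_K$, the class of $(\partial X_K,\omega)$ in $\Omega_3^{\mathrm{spin}}(S^1)\cong\Z/2$ is $\Arf(K)$. Thus $\Arf(K)=0$ if and only if $\partial X_K$ is the spin boundary of a compact $4$-manifold over which $\omega$ extends.
\end{enumerate}

\section{A geometric framework for submersive networks}\label{sec:framework}

\subsection{General assumptions}

\begin{assumption}\label{as:sigma}
The activation $\sigma:\R\to\R$ is smooth, is not affine, and satisfies $\sigma'>0$.
\end{assumption}

A \emph{network} is a composition $\N=\Lambda_n\circ\dots\circ\Lambda_1$ as in \eqref{eq:sequence}, with $n\ge2$, $M_i=\R^{d_i}$, $d_0=d$ and $d_n=k$. Its layers are
\[
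\Lambda_i(x)=\sigma(A^{(i)}x+b^{(i)})\quad(i<n),\qquad \Lambda_n(x)=A^{(n)}x+b^{(n)},
\]
where $\sigma$ acts componentwise. Its \emph{width} is $\max(d_1,\dots,d_{n-1})$. We call the network \emph{submersive} if every layer is a submersion. Equivalently, $d_0\ge d_1\ge\dots\ge d_n$ and all weight matrices have full rank.

\begin{definition}
A bundle $f:M\to\R^k$ is \emph{approximable in value} if there are submersive networks with $\N_j\to f$ on $M$. It is \emph{approximable in geometry} if there are submersive networks with $\V_{\N_j}\to\V_f$ on $M$.
\end{definition}

\begin{remark}\label{rem:padding}
The second notion places no condition on the values. It is unaffected by a final activation or by the choice of a Riemannian metric on the output space. Moreover, every network of width at most $d$ is a $C^\infty$ limit of submersive networks: pad its hidden layers to width $d$ with zero weights, and perturb the matrices. Hence our obstructions to approximating $f$ or $g_f$ apply to all networks of width at most $d$.
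\end{remark}

We work on two kinds of input manifold.

\begin{assumption}\label{as:input}
Either $M=\R^d$, or $d=5$ and $M=M_*:=\R^5\setminus\R^2\cong S^2\times\R^3$.
\end{assumption}

Both assumptions are in force from now on. In particular, the fiber of a bundle on $M$ is simply connected.

\begin{lemma}\label{lem:extension}
Every compact subset of $M$ lies in the interior of a compact submanifold $Q\subset M$ such that every embedding $Q\to\R^d$ extends to a diffeomorphism of $\R^d$.
\end{lemma}

\begin{proof}
For $M=\R^d$ take a large ball, and for $M=M_*$ take $Q=S^2\times rD^3$ with $r$ large. After a reflection we may assume that the given embedding preserves orientation. For the ball, apply \ref{T:disc}. In the second case, \ref{T:haefliger} gives an ambient isotopy after which the embedding is the inclusion on $S^2\times\{0\}$. By uniqueness of tubular neighbourhoods, a further isotopy puts it in the form $(x,v)\mapsto(x,R(x)v)$ with $R:S^2\to SO(3)$. Since $\pi_2(SO(3))=0$, this map is isotopic to the inclusion. The claim follows by isotopy extension.
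\end{proof}

\subsection{Networks and embeddings}

The next two propositions express the correspondence between narrow networks and embeddings used in \cite{Hw23,Hw25}.

\begin{proposition}\label{prop:complement}
For every submersive network $\N$ there is a map $h:\R^d\to\R^m$ such that $(h,\N):\R^d\to\R^m\times\R^k$ is an embedding.
\end{proposition}

\begin{proof}
Choose linear maps $P_i:\R^{d_{i-1}}\to\R^{d_{i-1}-d_i}$ such that $(P_i,A^{(i)})$ is invertible. Since $\sigma'>0$, each $(P_i,\Lambda_i)$ is a diffeomorphism onto an open set. Put
\[
h=(P_1,\ P_2\circ\Lambda_1,\ \dots,\ P_n\circ\Lambda_{n-1}\circ\dots\circ\Lambda_1).
\]
Then $(h,\N)$ is the composition of the embeddings $\id\times(P_i,\Lambda_i)$.
\end{proof}

Call a network $\R^d\to\R^d$ \emph{square} if all its weight matrices are invertible of size $d$.

\begin{proposition}\label{prop:diffeo}
For $d\geq2$, every diffeomorphism $\Phi$ of $\R^d$ is a $C^\infty$ limit of square networks. Consequently $p\circ\Phi$ is a $C^\infty$ limit of submersive networks of width $d$.
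\end{proposition}

Results of this kind are known for other activations and topologies \cite{Tes20,Hw23,Hw25}. We prove the version that we need in \ref{app}.

\section{General results}\label{sec:general}

We begin with the geometry. The following lemma is a form of Reeb's stability argument \cite{Ree52}.

\begin{lemma}\label{lem:stability}
Let $F$ be a simply connected manifold and $U\Subset F$. Let $u_j:F\times\R^k\to\R^k$ be submersions whose kernels converge to $TF\times\{0\}$. For large $j$, the map $u_j$ is constant on the graph of a smooth map $U\to\R^k$.
\end{lemma}

\begin{proof}
Fix a complete Riemannian metric on $F$, a point $x_0$, and $r$ with $U\subset B(x_0,r)$. All paths below are piecewise smooth and start at $x_0$. There is $R>r$ such that any two paths of length less than $r$ with the same endpoint are homotopic, relative to their endpoints, through paths of length less than $R$. Indeed, by compactness of $\overline B(x_0,r)$, the loops of length less than $2r$ can be deformed with uniformly bounded length into finitely many broken geodesic loops. Each of these is contractible.

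For large $j$, at every point of $\overline B(x_0,R)\times D^k$ the kernel of $du_j$ is the graph of a linear map $T_xF\to\R^k$ of norm less than $1/R$. Every path of length less than $R$ therefore has a unique lift that starts at $(x_0,0)$ and is tangent to these kernels. The second component of the lift stays in $\Int D^k$, and $u_j$ has the constant value $c=u_j(x_0,0)$ along it.

For $x\in U$ the map $u_j(x,\cdot)$ is a local diffeomorphism on $\Int D^k$, so its level set at $c$ is discrete. The endpoint of the lift is thus constant along the homotopies above. Hence all paths of length less than $r$ ending at $x$ have lifts ending at the same point $(x,s(x))$. The map $s$ is continuous and satisfies $u_j(x,s(x))=c$, so it is smooth by the implicit function theorem.
\end{proof}

\begin{proposition}\label{prop:geometry}
For a bundle $f:M\to\R^k$ with fiber $F$, the following are equivalent.
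\begin{enumerate}[label=(\alph*)]
\item There are submersive networks with $\N_j\to f$ in $C^\infty$.
\item There are submersive networks with $g_{\N_j}\to g_f$.
\item The bundle $f$ is approximable in geometry.
\item The fiber $F$ is planar.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (a) implies (b). Since the kernel depends continuously on a matrix of fixed rank $k$, (b) implies (c).

Assume (c) and let $U\Subset F$. By Lemma~\ref{lem:stability}, some submersive network $\N$ is constant on a graph over $U$. The map $h$ of Proposition~\ref{prop:complement} then embeds this graph in $\R^m$, which proves (d).

Assume (d), and take $Q$ as in Lemma~\ref{lem:extension}. Choose $U\Subset F$ with $Q\subset U\times\R^k$, and an embedding $e:U\to\R^m$. The restriction of $e\times\id$ to $Q$ extends to a diffeomorphism $\Phi$ of $\R^d$, and $p\circ\Phi=f$ on $Q$. Proposition~\ref{prop:diffeo} and an exhaustion of $M$ by such sets $Q$ give (a).
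\end{proof}

We now turn to the values. Let $I$ be an interval, and let $e=(e_1,e_2):U\times I\to Y\times\R$ be a map, where $U$ and $Y$ are manifolds. Its \emph{displacement} is $\sup|e_2(x,t)-t|$.

\begin{proposition}\label{prop:value}
Let $f:M\to\R^k$ be a bundle whose fiber $F$ is noncompact of dimension $m\ge3$. Suppose that for every $U\Subset F$ and every integer $r\geq1$ there is an embedding $U\times(0,r)\to S^m\times\R$ of displacement at most $2$. Then $f$ is a limit of maps $p\circ\Phi$ with $\Phi$ a diffeomorphism of $\R^d$. In particular, $f$ is approximable in value.
\end{proposition}

\begin{proof}
We may rescale and translate the last coordinate in both source and target. Thus the hypothesis provides embeddings of arbitrarily small displacement over any bounded interval. Our task is to replace $S^m$ by $\R^m$.

Fix $U\Subset F$, a bounded open interval $I$, and $\varepsilon>0$. Let $I_1$ be a compact interval containing the $2\varepsilon$-neighbourhood of $I$, and choose $z\in F\setminus\overline U$. Take an embedding $e$ of a neighbourhood of $(\overline U\cup\{z\})\times I_1$ in $S^m\times\R$ with displacement less than $\varepsilon$. The arc
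\[
e(z,t)=(\gamma(t),\rho(t)),\qquad t\in I_1,
\]
is disjoint from the compact set $e(\overline U\times\overline I)$. Since $m\geq3$, we can perturb $\gamma$ to an embedding $I_1\to S^m$ while retaining this disjointness.

Choose a smooth function $\chi:S^m\to(-\varepsilon,\varepsilon)$ with $\chi(\gamma(t))=t-\rho(t)$. Fix a point $\infty\in S^m$ and a smooth path $R:\R\to SO(m+1)$ with $R(t)\gamma(t)=\infty$ for $t\in I_1$. Apply successively the diffeomorphisms
\[
(y,s)\mapsto(y,s+\chi(y)),\qquad (y,s)\mapsto(R(s)y,s)
\]
of $S^m\times\R$. They carry the arc to $\{\infty\}\times I_1$. The resulting embedding of $U\times I$ has displacement less than $2\varepsilon$, so its image lies in $S^m\times I_1$. The image also misses the arc, and hence lies in $(S^m\setminus\{\infty\})\times\R\cong\R^m\times\R$.

Finally, take $Q$ as in Lemma~\ref{lem:extension}, and choose $U$ and $I$ with $Q\subset U\times I\times\R^{k-1}$. Multiply the embedding just constructed by the identity of $\R^{k-1}$, restrict it to $Q$, and extend it to a diffeomorphism $\Phi$. Then $|p\circ\Phi-f|<2\varepsilon$ on $Q$. The last assertion follows from Proposition~\ref{prop:diffeo}.
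\end{proof}

\section{Applications to Neural Networks}\label{sec:applications}

\subsection{Bundles on the whole input space}

\begin{theorem}\label{thm:bundles}
Let $d>k\ge1$ and $m=d-k$.
\begin{enumerate}[label=\arabic*)]
\item For every bundle $f:\R^d\to\R^k$ there are submersive networks with $\N_j\to f$ and $\delta_{\N_j}\to\delta_f$.
\item If $m\le3$, or if $m\ge5$ and $f$ has finite type, then $f$ is a $C^\infty$ limit of submersive networks.
\item If $m=4$, there is a bundle $\R^d\to\R^k$, with fiber homeomorphic to $\R^4$, that is not approximable in geometry.
\item Every bundle $\R^d\to\R^k$ is a $C^\infty$ limit of networks of width at most $d+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The fiber $F$ of a bundle on $\R^d$ is contractible. We prove 2) first.

\emph{Proof of 2).} By Proposition~\ref{prop:geometry} it suffices to show that $F$ is planar. For $m\le2$ we have $F\cong\R^m$. For $m=3$ use \ref{T:three}, since orientable handlebodies embed in $\R^3$. For $m\ge5$, let $F$ be homeomorphic to the interior of the compact topological manifold $C$. Then $C$ is contractible, and $\partial C$ has the homology of $S^{m-1}$ by Lefschetz duality. By van Kampen and Mayer--Vietoris, the double of $C$ is a simply connected homology sphere, hence a homotopy sphere. The first part of \ref{T:high} shows that $F$ is homeomorphic to an open subset of $\R^m$, and the second shows that it is diffeomorphic to this subset.

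\emph{Proof of 1).} We first show that $f$ is a limit of maps $p\circ\Phi$ with $\Phi$ a diffeomorphism. For $m\le3$ the fiber is planar, and this was shown in the proof of Proposition~\ref{prop:geometry}. Let $m\geq4$, and fix $U\Subset F$ and an integer $r\geq1$. By \ref{T:stallings}, each $F\times(-\infty,i)$ is diffeomorphic to $\R^{m+1}$, so each of its compact subsets lies in the interior of a smooth closed ball within it. We can therefore choose inductively closed $(m+1)$-balls $B_0,\dots,B_{r+1}$ with
\[
B_i\subset F\times(-\infty,i),\qquad B_{i-1}\cup\big(\overline U\times[0,i-1]\big)\subset\Int B_i\quad(i\ge1).
\]
By \ref{T:disc}, each shell $B_{i+1}\setminus\Int B_i$ is a product. Gluing the product structures gives a diffeomorphism
\[
B_{r+1}\setminus\Int B_0\longrightarrow S^m\times[0,r+1]
\]
that takes the $i$th shell onto $S^m\times[i,i+1]$. Its domain contains $U\times(0,r)$. A point $(x,t)\in U\times(0,r)$ in the $i$th shell has $i-1<t<i+1$, so the displacement on $U\times(0,r)$ is at most $2$. Proposition~\ref{prop:value} now applies.

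It remains to treat the pseudodistance. Let $u=p\circ\Phi$, and let submersive networks $\N_j$ converge to $u$ in $C^\infty$. Let $\gamma_{xy}$ be the inverse image under $\Phi$ of the segment from $\Phi(x)$ to $\Phi(y)$. Then
\[
|\N_j(x)-\N_j(y)|\le\delta_{\N_j}(x,y)\le\operatorname{length}(\N_j\circ\gamma_{xy}).
\]
Both bounds tend to $|u(x)-u(y)|$, uniformly for $x,y$ in a compact set. A diagonal choice as $u\to f$, together with \eqref{eq:pseudo}, proves 1).

\emph{Proof of 3).} Take $\mathcal R$ from \ref{T:exotic}. By \ref{T:stallings}, $\mathcal R\times\R^k$ is diffeomorphic to the standard $\R^{d}$. The second projection is thus a bundle on $\R^d$ with a nonplanar fiber, and we apply Proposition~\ref{prop:geometry}.

\emph{Proof of 4).} By 2) we may assume $m\ge4$. The map $(x,s)\mapsto f(x)$ is a bundle on $\R^{d+1}$ with fiber $F\times\R\cong\R^{m+1}$. Apply Proposition~\ref{prop:geometry} to it and restrict the networks to $s=0$.
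\end{proof}

\begin{corollary}\label{cor:width}
Let $w_{\rm val}(d,k)$ be the least $w$ such that every bundle $\R^d\to\R^k$ of finite type is a limit of networks of width at most $w$. Define $w_{\rm met}(d,k)$ in the same way using convergence of the singular metrics. Then
\[
w_{\rm val}(d,k)=d,\qquad
w_{\rm met}(d,k)=\begin{cases}d&\text{if }d-k\ne4,\\ d+1&\text{if }d-k=4.\end{cases}
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:bundles}, Proposition~\ref{prop:geometry} and Remark~\ref{rem:padding}, we only have to exclude widths below $d$. For such a network there is a unit vector in $\Ker A^{(1)}$. Passing to a convergent subsequence of these vectors, we see that a limit of such networks is constant along a fixed direction. Likewise, a limit of their metrics has a constant nonzero null vector. The bundle
\[
f(x)=(x_1+x_2^2+\dots+x_d^2,\ x_2,\dots,x_k),
\]
whose fiber is $\R^{d-k}$, has neither property.
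\end{proof}

\begin{remark}
For $m=4$ one may ask for a fiber that is \emph{diffeomorphic} to the interior of a compact smooth manifold. All such bundles on $\R^{k+4}$ are approximable in geometry if and only if every smooth homotopy $4$-sphere, with an open ball removed, embeds in $\R^4$. Indeed, a compact contractible $4$-manifold embeds in its punctured double, which is a punctured homotopy sphere. Conversely, by \ref{T:stallings} the interior of any punctured homotopy $4$-sphere is the fiber of a bundle on $\R^{k+4}$. A counterexample of this kind would therefore disprove the smooth four-dimensional Poincar\'e conjecture.
\end{remark}

\subsection{Level sets built from knots}

Let $K$ be a knot. The product $X_K\times[0,1]$ is a $5$-ball with one $2$-handle. Its attaching circle is unknotted in $S^4$, so the product is a $D^3$-bundle over $S^2$. This bundle is trivial because $X_K$ is spin. Thus, with $F_K=\Int X_K$,
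\[
F_K\times\R\cong S^2\times\R^3\cong M_*.
\]
Choose any such diffeomorphism, and let $f_K:M_*\to\R$ be the second projection. The input manifold is the same for all knots, and only the level sets depend on $K$.

\begin{theorem}\label{thm:knots}
For every knot $K$:
\begin{enumerate}[label=\arabic*)]
\item $f_K$ is approximable in value if and only if $\Arf(K)=0$;
\item $f_K$ is approximable in geometry if and only if $K$ is smoothly slice.
\end{enumerate}
\end{theorem}

We first prove the two implications in 1). The construction starts from a version of the classical fact that a knot of Arf invariant zero becomes slice after stabilization \cite{FK78,COT03}.

\begin{lemma}\label{lem:stable}
If $\Arf(K)=0$, then for some $\nu$ there is a decomposition
\[
Y:=\#^\nu(S^2\times S^2)=X_K\cup_{\partial X_K}W
\]
such that every map $S^2\to Y$ is homotopic to a map into $\Int W$.
\end{lemma}

\begin{proof}
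Give $\partial X_K$ the spin structure induced by $X_K$. By \ref{T:arf} it bounds a connected spin $4$-manifold $W$ over which $\omega$ extends. The induced map $\pi_1(W)\to\Z$ is onto, and its kernel is normally generated by finitely many elements. Surgery on circles representing them, with framings compatible with the spin structure, makes this map an isomorphism. The meridian then generates $\pi_1(W)$, so $Y=X_K\cup W$ is simply connected and spin. By \ref{T:wall}, connected sums inside $W$ make $Y$ diffeomorphic to $\#^\nu(S^2\times S^2)$. They do not change $\pi_1(W)$.

Consider the exact sequence
\[
H_2(W)\to H_2(Y)\to H_2(Y,W)\to H_1(W)\to0.
\]
Here $H_2(Y,W)\cong H_2(X_K,\partial X_K)\cong\Z$ and $H_1(W)\cong\Z$. The surjection between these groups is injective, so $H_2(W)\to H_2(Y)$ is onto. By Hopf's theorem, the cokernel of $\pi_2(W)\to H_2(W)$ is the group homology $H_2(\Z)=0$. Since $\pi_2(Y)\cong H_2(Y)$, the map $\pi_2(W)\to\pi_2(Y)$ is onto.
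\end{proof}

Unless $K$ is slice, the summands $S^2\times S^2$ cannot be surgered away in the complement of $X_K$. After multiplying by a line they can, by using their two factors in alternation.

\begin{proposition}\label{prop:construction}
If $\Arf(K)=0$, there is an embedding $X_K\times\R\to S^4\times\R$ of displacement at most $2$.
\end{proposition}

\begin{proof}
Take $Y$ and $W$ from Lemma~\ref{lem:stable}. Let $\alpha_i,\beta_i\subset Y$ be the two factor spheres of the $i$th summand. They have product neighbourhoods and meet transversely in one point. Spheres of different summands are disjoint. For $j\in\Z$ and $1\le i\le\nu$ set
\[
\Sigma_{ij}=\begin{cases}\alpha_i\times\{j\}&\text{if $j$ is even,}\\ \beta_i\times\{j\}&\text{if $j$ is odd.}\end{cases}
\]

\emph{Step 1: moving $X_K\times\R$ off these spheres.} Fix $j$, and choose disjoint open intervals $I_1,\dots,I_\nu$ in $(j-\frac13,j+\frac13)$. The spheres $\Sigma_{1j},\dots,\Sigma_{\nu j}$ have disjoint projections to $Y$. A vertical ambient isotopy, compactly supported in $Y\times(j-\frac13,j+\frac13)$, therefore moves the $i$th sphere into $Y\times I_i$ for all $i$ at once.

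By Lemma~\ref{lem:stable}, the $i$th sphere is homotopic in $Y\times I_i$ to a sphere in $\Int W\times I_i$. By general position in dimension five, the latter can be taken embedded. By \ref{T:haefliger}, an ambient isotopy compactly supported in $Y\times I_i$ carries the first sphere to the second.

Doing this for all $i$ and $j$ gives a diffeomorphism $\psi$ of $Y\times\R$, of displacement less than $1$, that takes every $\Sigma_{ij}$ into $\Int W\times\R$. Hence the closed set $\psi^{-1}(X_K\times\R)$ misses all the $\Sigma_{ij}$.

\emph{Step 2: surgery.} Choose disjoint product neighbourhoods $S^2\times D^3$ of the $\Sigma_{ij}$, thin enough to miss $\psi^{-1}(X_K\times\R)$. Replace each by $D^3\times S^2$, and call the resulting manifold $Z$. The level $Y\times\{j\}$ meets each neighbourhood at that level in $S^2\times D^2$, where $D^2$ is the equatorial disc. This piece is replaced by $D^3\times S^1$. Thus the level becomes the result of surgery on $Y$ along all the $\alpha_i$, or along all the $\beta_i$, which in either case is a $4$-sphere.

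These $4$-spheres cut $Z$ into blocks $Z_j$. Each new piece $D^3\times S^2$ is cut into two $3$-handles $D^3\times D^2$, one in each adjacent block. Consequently $Z_j$ is diffeomorphic to $Y\times[j,j+1]$ with $3$-handles attached along the $\alpha_i$ at one end and along the $\beta_i$ at the other. Read from the first of these ends, $Z_j$ is built on $S^4$ from $\nu$ handles of index two, with belt spheres $\alpha_i$, followed by $\nu$ handles of index three, with attaching spheres $\beta_i$. These handles cancel in pairs, so $Z_j\cong S^4\times[j,j+1]$.

Gluing the product structures gives a diffeomorphism $Z\cong S^4\times\R$ that takes $Z_j$ onto $S^4\times[j,j+1]$. On the part of $Y\times\R$ untouched by the surgeries it has displacement at most $1$. Its composition with $\psi^{-1}|_{X_K\times\R}$ is the required embedding.
\end{proof}

For the obstructions, let $X\subset F_K$ be a copy of $X_K$ obtained by removing a collar. We write the points of $M_*=F_K\times\R$ as $(x,t)$, so that $f_K=t$.

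\begin{proposition}\label{prop:obstruction}
Suppose that a submersive network satisfies $|\N-f_K|<1$ on $Q_0=X\times[-5,5]$. Then $\Arf(K)=0$. If moreover $\partial_t\N$ vanishes nowhere on $Q_0$, then $K$ is smoothly slice.
\end{proposition}

\begin{proof}
Use the embedding $(h,\N)$ of Proposition~\ref{prop:complement} to regard $Q_0$ as a subset of $\R^4\times\R\subset S^4\times\R$. Let $s$ be the last coordinate of $S^4\times\R$, so that $|s-t|<1$ on $Q_0$. Put
\[
Z=\{|s|<4\},\qquad P=\partial X\times[-5,5],\qquad E=Z\setminus\Int Q_0.
\]
The slab $Z$ contains $X\times[-3,3]$ and misses $X\times\{\pm5\}$. It is therefore the union of the $5$-manifolds $Q_0\cap Z$ and $E$ along their common boundary $P\cap Z$.

Pull the class $\omega\in H^1(\partial X)$ back to $P$. Since $H^2(Z)=0$, the Mayer--Vietoris sequence gives $\omega_1\in H^1(Q_0\cap Z)$ and $\omega_2\in H^1(E)$ whose restrictions to $P\cap Z$ add up to $\omega$. The class $\omega_1$ vanishes on the simply connected set $X\times[-3,3]$. Hence
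\begin{equation}\label{eq:omega}
\omega_2=\omega\quad\text{on }\partial X\times[-3,3].
\end{equation}

Let $s_0\in(-1,1)$ be a regular value of $s|_P$. The set $L=P\cap\{s=s_0\}$ is a closed $3$-manifold in $\partial X\times(-2,2)$. Consider the compact $4$-manifolds
\[
W_1=E\cap\{s=s_0\},\qquad W_2=\big(\partial X\times[-3,3]\big)\cap\{s\ge s_0\}.
\]
They meet exactly in $L$, with $\partial W_1=L$ and $\partial W_2=L\sqcup(\partial X\times\{3\})$. Their union is part of the boundary of $E\cap\{s\geq s_0\}$, so it inherits a spin structure from $S^4\times\R$. The boundary of the union is $\partial X\times\{3\}$, and by \eqref{eq:omega} the class $\omega_2$ extends $\omega$ over it. By \ref{T:arf}, $\Arf(K)=0$.

Now suppose that $\partial_t\N$ does not vanish on $Q_0$. Since $\N(x,-5)<0<\N(x,5)$, the zero set of $\N$ in $Q_0$ is the graph of a smooth function on $X$. The map $h$ embeds this graph in $\R^4$, so $K$ is smoothly slice by \ref{T:trace}.
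\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knots}]
If $\Arf(K)=0$, Propositions~\ref{prop:construction} and~\ref{prop:value} show that $f_K$ is approximable in value. The converse follows from Proposition~\ref{prop:obstruction}. For 2), note that $F_K$ lies in $X_K$ and contains a copy of it. Thus $F_K$ is planar if and only if $X_K$ embeds in $\R^4$, and we conclude by \ref{T:trace} and Proposition~\ref{prop:geometry}.
\end{proof}

\begin{example}
All three possible behaviours occur for simple knots. The trefoil has Arf invariant one, so its bundle is approximable in neither sense. The square knot, the sum of a trefoil and its mirror image, is slice, so its bundle is approximable in both senses. The granny knot, the sum of two equal trefoils, has Arf invariant zero and signature $\pm4$. It is not slice, so its bundle is approximable in value only. By Piccirillo's theorem \cite{Pic20}, the same holds for the Conway knot.

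In the last two cases the error in the metric is not small. By Proposition~\ref{prop:obstruction}, every submersive network within distance less than $1$ of $f_K$ on $Q_0$ has a point where $g_\N(\partial_t,\partial_t)=0$, whereas $g_{f_K}(\partial_t,\partial_t)=1$ everywhere.
\end{example}

\subsection{Compressing a network by one neuron per layer}

These phenomena are stable under perturbation, so they also occur for targets described by finitely many parameters.

\begin{corollary}\label{cor:teacher}
For every knot $K$ there are a compact region $Q\subset\R^5$, homeomorphic to $S^2\times D^3$, and a polynomial $q$ without critical points on $Q$, such that:
\begin{enumerate}[label=\arabic*)]
\item $q$ is a uniform limit on $Q$ of networks of width at most five if and only if $\Arf(K)=0$;
\item $q$ is a $C^1$ limit on $Q$ of such networks if and only if $K$ is smoothly slice.
\end{enumerate}
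The same holds with $q$ a network of width six instead of a polynomial.
\end{corollary}

\begin{proof}
Let $Q=X\times[-6,6]$, and let $\chi$ be a compactly supported smooth function on $M_*$ that equals $1$ near $Q$. If $q$ is sufficiently $C^1$-close to $f_K$ on the support of $\chi$, then
\[
\Theta(x,t)=\big(x,\ t+\chi(x,t)(q(x,t)-t)\big),
\]
extended by the identity, is a diffeomorphism of $\R^5$ with $Q_0\subset\Theta(Q)\subset M_*$. Near $Q$ we have $q=f_K\circ\Theta$, so $q$ has no critical points there.

By Proposition~\ref{prop:diffeo}, $\Theta$ and $\Theta^{-1}$ are $C^\infty$ limits of square networks. Precomposing a submersive network with a square network gives a submersive network. Hence, in either norm, $q$ is approximable on $Q$ exactly when $f_K$ is approximable on $\Theta(Q)$. Sufficiency in 1) and 2) now follows from Theorem~\ref{thm:knots} and Proposition~\ref{prop:geometry}. Necessity follows from Remark~\ref{rem:padding} and Proposition~\ref{prop:obstruction}.

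To choose $q$, let $\tilde f$ be a smooth function on $\R^5$ that agrees with $f_K$ near the support of $\chi$. The Weierstrass theorem gives a polynomial $C^1$-close to $\tilde f$ there. For a network of width six, apply Proposition~\ref{prop:diffeo} to the diffeomorphism $(y,s)\mapsto(y,s+\tilde f(y))$ of $\R^6$, take the last component, and set $s=0$.
\end{proof}

\section{Conclusions}

We compared two tasks for networks made of submersions: reproducing the values of a bundle, and reproducing its singular geometry in the sense of \cite{BM1}. On the input manifolds considered here, the second is possible exactly when the compact parts of an equivalence class embed in Euclidean space of their own dimension. The first needs only embeddings that nearly preserve the levels. These always exist for bundles on $\R^d$, and for knot traces their existence is decided by the Arf invariant. Thus a narrow network may fit a target with arbitrary accuracy while its null curves necessarily fail to follow the level sets of that target.

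Two questions remain open. First, for $d-k\geq5$ and fibers not of finite type, Proposition~\ref{prop:geometry} reduces the geometric problem to whether every contractible open manifold of that dimension is planar. We do not settle this. Second, our arguments give no bounds on the depth. It would be interesting to know how fast the depth must grow, as the error tends to zero, for a target that is approximable in value only.

\appendix

\section{Approximation of diffeomorphisms}\label{app}

We prove Proposition~\ref{prop:diffeo}. The rescaling of the activation is as in \cite{KL20}, and the use of brackets of polynomial vector fields follows the control-theoretic approach of \cite{CLT20}. All limits in this appendix are in $C^\infty$ unless stated otherwise.

Let $\mathcal G$ be the closure of the set of square networks. It is closed under composition. Choose $a$ with $\sigma''(a)\neq0$, and for $t\ne0$ put
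\[
\sigma_t(s)=\frac{\sigma(a+ts)-\sigma(a)}{t\sigma'(a)}=s+tcs^2+O(t^2),\qquad c=\frac{\sigma''(a)}{2\sigma'(a)}\ne0.
\]
The maps $x\mapsto(\sigma_{t_1}(x_1),\dots,\sigma_{t_d}(x_d))$ are square networks. Taking limits, $\mathcal G$ contains all invertible affine maps and the maps
\begin{equation}\label{eq:oneneuron}
x\mapsto(\sigma_t(x_1),x_2,\dots,x_d).
\end{equation}

Let $\mathfrak g$ be the set of vector fields $V$ for which there are $\phi_t\in\mathcal G$, $t>0$, with $(\phi_t-\id)/t\to V$ as $t\downarrow0$. It is closed, because the topology is metrizable. It is a convex cone, as one sees by composing and reparametrizing the families $\phi_t$. By conjugating them, one sees that it is invariant under push-forward by every diffeomorphism $\theta$ with $\theta,\theta^{-1}\in\mathcal G$.

If $V\in\mathfrak g$ is complete, its time-one map is the limit of the iterates $(\phi_{1/j})^j$, and so belongs to $\mathcal G$. Indeed, on compact sets one step differs from the flow by $o(1/j)$, and Gronwall's inequality gives locally uniform convergence. The same argument, applied to the maps induced on spaces of jets, gives convergence of all derivatives.

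It follows that $\mathfrak h=\mathfrak g\cap(-\mathfrak g)$ is a closed linear subspace, invariant under linear changes of coordinates and under the flows of its complete elements. Differentiating along such a flow gives $[V,\mathfrak h]\subset\mathfrak h$ for every complete $V\in\mathfrak h$. The space $\mathfrak h$ contains all affine fields. By \eqref{eq:oneneuron}, used with both signs of $t$, it also contains $x_1^2\partial_1$.

Suppose that $x_1^r\partial_1\in\mathfrak h$ for some $r\geq2$. Linear changes of coordinates and scaling give $\lambda(x)^rv\in\mathfrak h$ for every linear form $\lambda$ and vector $v$ with $\lambda(v)\ne0$. By closedness this holds for all $\lambda$ and $v$, so $\mathfrak h$ contains every homogeneous polynomial field of degree $r$. The case $r=2$ shows that the complete field $x_1^2\partial_2$ lies in $\mathfrak h$. The identity
\[
[x_1^2\partial_2,\ x_1^{r-1}x_2\partial_1+x_1^{r-2}x_2^2\partial_2]=x_1^{r+1}\partial_1
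\]
then gives the inductive step. Thus $\mathfrak h$ contains all polynomial fields and, by density, all smooth fields.

Therefore $\mathcal G$ contains the flows of all compactly supported fields. Freezing time on short intervals shows that it contains the time-one maps of compactly supported time-dependent fields as well. By \ref{T:disc}, on any given ball a diffeomorphism of $\R^d$ agrees with such a map, possibly followed by a reflection. Hence every diffeomorphism belongs to $\mathcal G$. Composing square networks with $p$ gives the second assertion. \qed

\end{document}
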